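# Bayesian semiparametric estimation of many unknown endpoints from two or three observations each

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ samples of a fixed size $m$, each drawn from the same unknown density shifted by its own unknown lower endpoint. Procurement data have this form: there are many auctions, with few bids in each. The endpoints are arbitrary numbers and receive flat priors. We prove a Bernstein–von Mises theorem in which, as $n\to\infty$, the marginal posterior of each endpoint merges in total variation with the posterior of a statistician who knows the density. For $m\ge2$ it holds under any prior on decreasing densities that has the truth in its Kullback–Leibler support. For $m\ge3$, monotonicity can be replaced by compactness of the model in $L^1$.

We then find the optimal rate. For a Dirichlet process mixture of uniforms whose base measure has a polynomial lower bound, and any bounded decreasing density with finite variance, the error is at most $n^{-1/5}$ up to a logarithmic factor. No smoothness is assumed. For $m\ge3$, a tilted prior gives the same rate for bounded, possibly non-monotone densities, given known upper bounds on the support and on the logarithmic derivative. No procedure improves on $n^{-1/5}$ for any fixed $m$. The main tool is an inequality that recovers an arbitrary decreasing density, in total variation, from the law of the difference of two observations.

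## 1 Introduction

### 1.1 Overview

The thesis of Van Der Molen Moris [23] estimates the lower endpoint $\theta$ of an unknown density with a jump at $\theta$. It shows that the marginal posterior of $\theta$ becomes exponential as the size of a single sample grows. The motivating problem is to infer the cost of a project from the bids made for it, and the two auctions analysed there have seven and six bids.

With so few bids the exponential limit need not be accurate. If the error density is $f_0$, with distribution function $F_0$, the interval of level $1-\alpha$ given by that limit has coverage
$$1-\Big\{1-F_0\Big(\frac{\log(1/\alpha)}{mf_0(0)}\Big)\Big\}^m$$
in a sample of size $m$. A narrow peak at the origin makes this arbitrarily small.

What grows in such data is the number of auctions. Each auction brings a new nonregular parameter, which cannot be estimated consistently. We ask whether the posterior can still learn the density well enough to give correct inference on every endpoint, and how fast. There are three answers.

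1. It can, with two bids per auction if the density is decreasing, and with three in a compact model of arbitrary shape (Theorem 1).
2. For bounded decreasing densities with finite variance, the ordinary Dirichlet mixture of uniforms has error $O(n^{-1/5}(\log n)^{9/2})$. With three bids, the same bound holds for a class of non-monotone densities of bounded support (Theorem 3).
3. The exponent $1/5$ is optimal for every fixed number of bids (Theorem 4). For decreasing densities, two bids therefore give the same exponent as any larger fixed number.

The difficulty is that the density must be learned from differences between bids. For two bids these reveal only the modulus of its Fourier transform. That modulus can vanish, and the linearised problem can be singular; both happen at the uniform density. Theorem 2 deals with this by a square-root stability inequality, with a logarithmic loss, valid for all decreasing densities.

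Section 2 contains the general results, Section 3 treats the mixture prior, and the longer proofs are in Section 4.

### 1.2 Literature Review

The parametric theory of densities with jumps is due to Ibragimov and Has'minskii (1981) [11]. It was developed for auctions by Hirano and Porter (2003) [9] and Chernozhukov and Hong (2004) [2]. Kleijn and Knapik (2013) [13] proved a semiparametric Bernstein–von Mises (BvM) theorem with exponential limit. The thesis [23] obtains that limit for a log-spline prior under smoothness above $5/2$. In joint work with Bochkina, Rousseau and Salomond, it also treats a mixture prior on decreasing densities under smoothness above $3/2$. These semiparametric theorems concern one endpoint and one large sample. Removing monotonicity and handling multidimensional nonregular parameters are among the directions proposed in [23].

Our model is of the type introduced by Neyman and Scott (1948) [18], and our limit is the posterior of Pitman (1939) [19]. When the shifts are i.i.d., the error law can be recovered through Kotlarski's lemma [14]; see Li and Vuong (1998) [17], Comte and Kappus (2015) [4] and, for auctions, Krasnokutskaya (2011) [15]. The rates in [4, 17] depend on the characteristic function of the shifts, whereas our bounds are uniform in the shifts. Differences alone do not identify a general error law, as discussed by Athey and Haile (2002) [1] and Cho, Luo and Xiao (2024) [3].

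Our identification arguments are classical. A decreasing function has minimum phase, and such functions are determined by their autocorrelation; see [10] for this principle in signal processing and [12] for triple correlations. Stability is a separate question. The estimates for spectral factorisation of Ephremidze, Shargorodsky and Spitkovsky (2016) [6] require the logarithms of the two spectra to be close, which Theorem 2 does not.

For known endpoint, Salomond (2014) [20] obtained the rate $n^{-1/3}$, up to logarithms, for the Dirichlet mixture of uniforms. We use the testing method of Ghosal, Ghosh and van der Vaart (2000) [8].

### 1.3 Model of interest

**Likelihood.** Fix $m\ge2$. We observe
$$X_{ij}=\theta_i+\varepsilon_{ij},\qquad i\le n,\quad j\le m,$$
where $\theta_1,\dots,\theta_n$ are arbitrary and the $\varepsilon_{ij}$ are i.i.d. with density $f$ on $[0,\infty)$. Put
$$\underline X_i=\min_jX_{ij},\qquad u_i=\underline X_i-\theta_i,\qquad Y_i=(X_{ij}-\underline X_i)_{j\le m}.$$
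The vector $Y_i$ lies in $\mathcal Y=\{y\in[0,\infty)^m:\min_jy_j=0\}$, which carries Lebesgue measure on each of its $m$ faces. The joint density of $(u_i,Y_i)$, the density of $Y_i$ and the conditional density of $u_i$ are
$$q_f(u,y)=\prod_{j=1}^mf(u+y_j),\qquad p_f(y)=\int_0^\infty q_f(u,y)\,du,\qquad \pi_f(u\mid y)=\frac{q_f(u,y)}{p_f(y)}.$$

**Prior.** We give each $\theta_i$ the flat prior and, independently, give $f$ a prior $\Pi$. Then $\Pi(df\mid Y_1,\dots,Y_n)\propto\prod_ip_f(Y_i)\,\Pi(df)$, and the marginal posterior density of $\underline X_i-\theta_i$ is
$$\pi_{n,i}=\int\pi_f(\cdot\mid Y_i)\,\Pi(df\mid Y_1,\dots,Y_n).$$

**Objective of the study.** Let $f_0$ be the true density. If $f_0$ were known, the posterior would be $\pi_{f_0}(\cdot\mid Y_i)$, whose equivariant credible sets have exact coverage. We study the BvM error
$$d_{n,i}=\|\pi_{n,i}-\pi_{f_0}(\cdot\mid Y_i)\|_{TV}.$$
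Its law depends neither on $i$ nor on the endpoints.

**Notation.** $\mathcal D$ is the set of right-continuous nonincreasing densities on $(0,\infty)$, extended by zero to $(-\infty,0)$, with $f(0)=f(0+)$. The distribution functions of $f,g,h$ are $F,G,H$. For a function or measure $\xi$ we write $\check\xi$ for its reflection and $\|\xi\|$ for its $L^1$ norm or total mass norm, and $\|\cdot\|_{TV}=\frac12\|\cdot\|$. The density of $X_{i1}-X_{i2}$ is $A_f=f*\check f$. Finally, $\nabla_\ell\xi=\xi(\cdot+\ell)-2\xi+\xi(\cdot-\ell)$.

## 2 General Results

### 2.1 From the density to the endpoints

**Proposition 1.** *If the posterior is almost surely well defined, then*
$$E_0d_{n,i}\le m\,E_0\int\|f-f_0\|\,\Pi(df\mid Y_1,\dots,Y_{n-1}).$$
*Let $B_i$ be sets, depending on $Y_1,\dots,Y_n$, with $\pi_{n,i}(B_i)=1-\alpha$, and put $C_i=\underline X_i-B_i$. Then $|P_0(\theta_i\in C_i)-(1-\alpha)|\le E_0d_{n,i}$, and*
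$$E_0\Big|\frac1n\sum_{i=1}^n\mathbf 1(\theta_i\in C_i)-(1-\alpha)\Big|\le E_0d_{n,1}+\frac1{2\sqrt n}.$$

*Proof.* Take $i=n$. Let $\bar q$ and $\bar p$ be the posterior means of $q_f$ and $p_f$ given $Y_1,\dots,Y_{n-1}$. Bayes' formula gives $\pi_{n,n}=\bar q(\cdot,Y_n)/\bar p(Y_n)$, and
$$p_{f_0}\Big|\frac{\bar q}{\bar p}-\frac{q_{f_0}}{p_{f_0}}\Big|\le|\bar q-q_{f_0}|+\frac{\bar q}{\bar p}\,|\bar p-p_{f_0}|.$$
Integrating over $(u,y)$ gives $E_0(d_{n,n}\mid Y_1,\dots,Y_{n-1})\le\|\bar q-q_{f_0}\|$. The first claim follows from $\|q_f-q_{f_0}\|\le m\|f-f_0\|$.

Given $Y_1,\dots,Y_n$, the events $\{u_i\in B_i\}$ are independent, with probabilities within $d_{n,i}$ of $1-\alpha$. This gives the other two claims. $\square$

### 2.2 Bernstein–von Mises theorem for a general prior

**Theorem 1.** *Assume that $\Pi(f:KL(f_0,f)<\epsilon)>0$ for all $\epsilon>0$, and that one of the following holds.*

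*(a) $m\ge2$, $f_0\in\mathcal D$ and $\Pi(\mathcal D)=1$.*

*(b) $m\ge3$, $f_0\in\mathcal K$ and $\Pi(\mathcal K)=1$, where $\mathcal K$ is an $L^1$-compact set of densities whose supports all have infimum $0$.*

*Then $E_0d_{n,i}\to0$ as $n\to\infty$.*

This theorem is proved in Section 4.1. In case (a) the density may be unbounded or discontinuous, and the prior needs no special behaviour near the origin.

### 2.3 Recovering a decreasing density from differences

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f,g\in\mathcal D$, $0<\rho\le1/4$ and $0<a<b$ satisfy*
$$\|A_f-A_g\|\le\rho,\qquad G(a)\le\rho,\qquad G(b)\ge1-\rho.$$
*Then*
$$\|f-g\|\le C\sqrt\rho\,\log^4(b/a).$$

This theorem is proved in Section 4.2. Nothing is assumed about $f$ beyond monotonicity, and $g$ enters only through two quantiles.

**Remark 1.** The square root cannot be improved. If $g=1$ and $f=1+t(1-2x)$ on $[0,1)$, with $0<t\le1$, the terms of $A_f-A_g$ that are linear in $t$ cancel. Thus $\|f-g\|=t/2$, while $\|A_f-A_g\|\le t^2/4$.

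## 3 BvM Theorem for a Mixture Prior

### 3.1 Mixture prior and functional class

Fix $\lambda\ge0$. For $g\in\mathcal D$ put $g^\sharp(x)=e^{\lambda x}g(x)/N_g$, where $N_g$ is the normalising constant. The prior is
$$f=g_Q^\sharp,\qquad g_Q(x)=\int_{(x,\infty)}\frac{Q(dt)}t\quad(x\ge0),\qquad Q\sim DP(\nu),$$
where $\nu$ is a finite measure on $(0,\infty)$. We consider two settings, with constants $M\ge2$ and $c_\nu,s>0$.

**(A) Decreasing densities.** Here $m\ge2$ and $\lambda=0$, so the prior is the ordinary Dirichlet mixture of uniforms. The base measure satisfies $\nu(dt)\ge c_\nu\min(t,1/t)^s\,dt$. The class is
$$\mathcal F=\Big\{f_0\in\mathcal D:\ f_0(0)\le M,\ \int x^2f_0(x)\,dx\le M\Big\}.$$

**(B) Non-monotone densities.** Here $m\ge3$ and $\lambda>0$ is arbitrary. The base measure is carried by $(0,2]$ and satisfies $\nu(dt)\ge c_\nu t^s\,dt$ there. The class $\mathcal F$ consists of the densities $f_0\le M$ with support in $[0,1]$ such that $e^{-\lambda x}f_0(x)$ is nonincreasing on $(0,\infty)$. It contains every density bounded by $M$ whose support is an interval $[0,b]\subset[0,1]$ and whose logarithm is $\lambda$-Lipschitz there.

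### 3.2 Posterior concentration and Bernstein–von Mises theorem

**Theorem 3.** *In either setting there is a constant $C$, depending only on $m,M,\lambda,\nu$, such that for all $n\ge2$, all $f_0\in\mathcal F$ and all endpoints,*
$$E_0\int\|f-f_0\|\,\Pi(df\mid Y_1,\dots,Y_n)\le C\,\frac{(\log n)^{9/2}}{n^{1/5}},\qquad E_0d_{n,i}\le C\,\frac{(\log n)^{9/2}}{n^{1/5}}.$$

This theorem is proved in Section 4.3. By Proposition 1, the coverage error of each equivariant credible set is at most of the same order. So is the error in the realised proportion of endpoints covered.

**Remark 2.** Setting (B) does require three bids. The densities proportional to $e^{-\lambda x}$ and $e^{\lambda x}$ on $[0,1]$ both belong to the class when $M$ is large. For $m=2$ they have the same $p_f$ but different $\pi_f$.

### 3.3 Optimality

Let $\mathcal F_0$ be the set of densities in $\mathcal D$ that are bounded by $2$ and supported in $[0,1]$. It is contained in both classes above.

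**Theorem 4.** *For every $m\ge2$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\hat f}\ \sup_{f\in\mathcal F_0,\ \theta\in\mathbb R^n}E\|\hat f-f\|\ge cn^{-1/5},\qquad \inf_{\hat\pi}\ \sup_{f\in\mathcal F_0,\ \theta\in\mathbb R^n}E\|\hat\pi-\pi_f(\cdot\mid Y_1)\|_{TV}\ge cn^{-1/5}.$$
*The infima are over all probability densities computed from the full data $(X_{ij})$.*

This theorem is proved in Section 4.4.

## 4 Proofs

### 4.1 Proof of Theorem 1

Since $KL(p_{f_0},p_f)\le m\,KL(f_0,f)$, the density $p_{f_0}$ is in the Kullback–Leibler support of the induced prior. By Schwartz's theorem [21], every weak neighbourhood of $p_{f_0}$ has posterior probability tending to one. By Proposition 1, it suffices to show that weak convergence $p_{f_k}\to p_{f_0}$ within the model implies $\|f_k-f_0\|\to0$.

*Case (a).* We have $A_{f_k}\to A_{f_0}$ weakly. Every $f\in\mathcal D$ satisfies
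$$F(t)^2\le\int_{-t}^tA_f\le F(2t),\tag{4.1}$$
so $(f_k)$ is tight. A subsequential weak limit has a distribution function that is concave on $(0,\infty)$. It has no atom at $0$, because its symmetrisation has a density. It therefore has a density $f\in\mathcal D$ with $A_f=A_{f_0}$. By concavity $f_k\to f$ almost everywhere along the subsequence, hence in $L^1$.

The Laplace transform of $f$ is $z^{-1}\int_{(0,\infty)}(1-e^{-zt})(-df(t))$. Both factors have positive real part on $\operatorname{Re}z>0$. Such functions are outer, products of outer functions are outer, and an outer function is determined up to a unimodular constant by its boundary modulus [7, Chapter II]. The squared boundary modulus is the Fourier transform of $A_f$. Hence $f=f_0$.

*Case (b).* Let $f\in\mathcal K$ be a subsequential $L^1$ limit, so that $p_f=p_{f_0}$. Let $\varphi,\varphi_0$ be the characteristic functions of $f,f_0$. The law of $(X_{11}-X_{13},X_{12}-X_{13})$ gives
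$$\varphi(s)\varphi(t)\overline{\varphi(s+t)}=\varphi_0(s)\varphi_0(t)\overline{\varphi_0(s+t)}.$$
As the boundary function of a nonzero bounded analytic function, $\varphi_0$ is nonzero almost everywhere. So $w=\varphi/\varphi_0$ is unimodular, and $w(s+t)=w(s)w(t)$ for almost all $(s,t)$. Integrating in $t$ against a test function shows that $w$ agrees almost everywhere with a continuous character. Thus $f$ is a translate of $f_0$. Both supports start at $0$, so $f=f_0$. $\square$

### 4.2 Proof of Theorem 2

All implied constants in this section are absolute. We write $A_f-A_g$ as a Wiener–Hopf operator applied to the primitive of $f-g$, and invert it with a renewal measure. The associated random walk may mix slowly. The key point is that monotonicity forces it to mix at a speed governed by $\|f-g\|$ itself (Steps 2–4).

**Step 0: reduction.** Put $J=\log(b/a)$. Concavity of $G$ gives $b/a\ge(1-\rho)/\rho$, so $J\ge1$ and $\log(1/\rho)\le2J$. By (4.1),
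$$F(2b)\ge G(b)^2-\rho\ge1-3\rho,\qquad F(a)^2\le G(2a)+\rho\le3\rho.$$
Condition $f$ and $g$ on $[0,2b)$. Let $t_\rho$ be the $\rho$-quantile of their average, and replace each density on $[0,t_\rho)$ by its mean value there. This changes $f,g,A_f,A_g$ by $O(\rho)$ in norm, so it suffices to treat the new pair. Set
$$h=\frac{f+g}2,\qquad v=\frac{f-g}2,\qquad V(x)=\int_{-\infty}^xv,\qquad r=\frac{A_g-A_f}2.$$
Then $\|r\|\lesssim\rho$ and $H(a)\lesssim\sqrt\rho$. For $x\ge0$ we have $h(x)=\mu(x,\infty)$, where $\mu$ is a measure on $[t_\rho,2b]$ of finite mass $\gamma$, and $H\ge\rho$ on that interval. Since $f$ and $g$ both decrease,
$$|v(x)-v(y)|\le h(x)-h(y)=\mu(x,y],\qquad0\le x<y.\tag{4.2}$$

Let $\epsilon=\|v\|\le1$. We may assume $\epsilon^2>\rho$. Put
$$\Lambda=(\epsilon^2/\rho)^{1/4}>1,\qquad\beta=\epsilon/\Lambda=\epsilon^{1/2}\rho^{1/4}\ge\sqrt\rho.$$
It is enough to prove $\epsilon\lesssim J^2\beta$, since this is equivalent to $\epsilon\lesssim J^4\sqrt\rho$.

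**Step 1: renewal measures.** Let $L=\gamma\delta_0-\mu$, so that $h=L*\mathbf 1_{[0,\infty)}$. We have $A_f-A_g=2(v*\check h+\check v*h)$. Since $\int v=0$, we also have $v*\check h=-V*\check L$. Hence
$$r=V*\check L+\check V*L.\tag{4.3}$$
For $\eta\ge0$ put $U_\eta=\sum_{k\ge0}(\gamma+\eta)^{-k-1}\mu^{*k}$, and write $U=U_0$. Then $L*U=\delta_0$, so $h*U=\mathbf 1_{[0,\infty)}$. Integrating this identity over $[0,2t]$ gives
$$U[0,t]\le2t/H(t).\tag{4.4}$$

Renewal measures satisfy $U[x,x+t]\le U[0,t]$. Also $t\,\mu(dt)$ is a probability measure whose distribution function is at most $H$. Therefore, for every real $z$,
$$\int h(z+x)\,U(dx)\le\int U[0,t]\,\mu(dt)\le2\int\frac{t\,\mu(dt)}{H(t)}\le2\int_0^1\frac{dw}{\max(w,\rho)}\lesssim J.$$
Write $\|\xi\|_h=\int_0^\infty|\xi|h$. By Fubini's theorem, the bound $h*U\le1$ and the last display give, for integrable $\xi$,
$$\|\check U*\xi\|_h\le\|\xi\|,\qquad\|U*\xi\|_h\lesssim J\|\xi\|.\tag{4.5}$$

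**Step 2: a mixing estimate.** For $\eta>0$, the measure $P=\eta U_\eta$ is a probability measure, and $L*U_\eta=\delta_0-P$. It is the law of a compound Poisson process $S_t$ with Lévy measure $\mu$, stopped at an independent exponential time of rate $\eta$.

For a bounded function $\sigma$ put $[\sigma]=\sigma\mu-(\int\sigma\,d\mu)\delta_0$. Let $N_t$ be the sum of $\sigma$ over the jump sizes up to time $t$, minus its mean. Its variance is $t\int\sigma^2d\mu$. Mecke's formula [16, Theorem 4.1] gives, for bounded $\phi$,
$$E\{\phi(S_t)N_t\}=t\int E\{\phi(S_t+x)-\phi(S_t)\}\,\sigma(x)\,\mu(dx).$$
By the Cauchy–Schwarz inequality, $\|\mathrm{Law}(S_t)*[\sigma]\|\le(t^{-1}\int\sigma^2d\mu)^{1/2}$. Averaging over $t$,
$$\|P*[\sigma]\|\le\Big(\pi\eta\int\sigma^2d\mu\Big)^{1/2}.\tag{4.6}$$

**Step 3: decomposition at a given scale.** Fix $\ell>0$ and take
$$\tau=\ell/\Lambda,\qquad\eta=\epsilon/(\ell\Lambda^3),\qquad\text{so that}\quad\rho/\eta=\ell\beta.$$
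Let $\psi=\mathbf 1_{[-\ell,0)}-\mathbf 1_{[0,\ell)}$ and $w=\psi*v=\nabla_\ell V$.

By averaging, there is $z\in(0,\tau]$ such that the points $x_k=z+k\tau$, $k\ge0$, satisfy $\sum_k|v(x_k)|\le\epsilon/\tau$. Let $I_0=[0,x_0]$ and $I_k=(x_{k-1},x_k]$ for $k\ge1$. With the convention $0/0=0$, define
$$\sigma_1=\sum_{k\ge1}\frac{v(x_{k-1})-v(x_k)}{\mu(I_k)}\mathbf 1_{I_k},\qquad v_1(x)=\mathbf 1(x\ge0)\int_{(x,\infty)}\sigma_1\,d\mu.$$
By (4.2), $|\sigma_1|\le1$, so $\int\sigma_1^2d\mu\le2\epsilon/\tau$. The function $v_1$ has distributional derivative $-[\sigma_1]$. It agrees with $v$ at every $x_k$, is constant on $I_0$, and is monotone between consecutive $x_k$. Hence $\|v_1\|\le2\epsilon$. For $x\in I_k$, (4.2) also gives
$$|v(x)-v_1(x)|\le2\mu(x,x_k]\le2\min\{\mu(I_k),\ h(x)-h(x+\tau)\}.$$

Put $c_k=\int_{I_k}(v-v_1)$, $c=\sum_kc_k$ and $\sigma_2=\sum_{k\ge0}c_k\mathbf 1_{I_k}/\mu(I_k)$. Then $|\sigma_2|\le2\tau$ and $\sum_k|c_k|\le3\epsilon$, so $\int\sigma_2^2d\mu\le6\tau\epsilon$. Moreover $|c|\le2H(\tau)$. We have
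$$v-c\delta_0=v_1+[\sigma_2]+v_3,$$
where $v_3=v-v_1-\sigma_2\mu$ has mass zero on each $I_k$ and $\|v_3\|\le6\epsilon$.

The function $\psi$ is the derivative of $(\ell-|x|)_+$, which has norm $\ell^2$. Also $\|\psi\|=2\ell$ and $\|\psi(\cdot+t)-\psi\|\le4|t|$. Use these three facts on the three terms in turn, together with (4.6). The function $e=P*w-c\,P*\psi$ then satisfies
$$\|e\|\lesssim\ell^2\sqrt{\eta\epsilon/\tau}+\ell\sqrt{\eta\tau\epsilon}+\tau\epsilon\lesssim\ell\beta.\tag{4.7}$$

**Step 4: removing the constant $c$.** By (4.3), $\nabla_\ell r=w*\check L+\check w*L$. Since $\check\psi=-\psi$ almost everywhere,
$$\begin{aligned}\eta^{-1}P*\check P*\nabla_\ell r&=P*w*(\delta_0-\check P)+\check P*\check w*(\delta_0-P)\\&=c\,\psi*(P-\check P)+e*(\delta_0-\check P)+\check e*(\delta_0-P).\end{aligned}$$
Hence $\|c\,\psi*(P-\check P)\|\le4\|r\|/\eta+4\|e\|\lesssim\ell\beta$. As $\psi*\check P$ vanishes on $(\ell,\infty)$, this bounds the norm of $c\,\psi*P$ there. By (4.4), its norm on $(-\infty,\ell]$ is at most
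$$2\ell|c|\,P[0,2\ell]\le2\ell\cdot2H(\tau)\cdot\frac{4\ell\eta}{H(2\ell)}\le16\ell\beta.$$
Together with (4.7), this gives
$$\|P*w\|\lesssim\ell\beta.\tag{4.8}$$

**Step 5: inversion.** Let $\Phi=U*V$. It vanishes on $(-\infty,0]$ and is locally absolutely continuous, with $\Phi'=U*v$. Put
$$Z=\nabla_\ell(\Phi+\check\Phi)=U*w+\check U*\check w.$$
Then $L*Z=\check U*\nabla_\ell r$ and $\check L*Z=U*\nabla_\ell r$. Substituting these in
$$Z=(\delta_0-P)*Z+P*(\delta_0-\check P)*Z+P*\check P*Z$$
yields
$$Z=\check U*\big(U_\eta*\nabla_\ell r+P*\check P*\check w\big)+U*\big(P*\check U_\eta*\nabla_\ell r+\check P*P*w\big).$$
By (4.8) and $\|U_\eta\|=1/\eta$, both brackets have norm $\lesssim\ell\beta$. Applying (4.5) to their translates gives $\|Z(\cdot+\ell)\|_h\lesssim J\ell\beta$.

We now sum over scales, as in the proof of Marchaud's inequality [5]. Put
$$v_\ell=\frac{V(\cdot+\ell)-V}\ell,\qquad\Phi_\ell=\frac{\Phi(\cdot+\ell)-\Phi}\ell=U*v_\ell.$$
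On $(0,\infty)$ we have $\Phi_{2\ell}-\Phi_\ell=Z(\cdot+\ell)/(2\ell)$. Thus $\|\Phi_{2\ell}-\Phi_\ell\|_h\lesssim J\beta$ for every $\ell>0$.

For $f\in\mathcal D$ and $t>0$ one has $\|f(\cdot+t)-f\|=2F(t)$, so $\|v-v_a\|\le2H(a)\lesssim\sqrt\rho$. Also $\|v_\ell\|\le2\|V\|/\ell\le4b/\ell$. It takes $O(J)$ doublings to pass from $\ell=a$ to $\ell\ge b/\sqrt\rho$. Telescoping, and using (4.5) at both ends, we obtain
$$\|\Phi'\|_h\lesssim J\sqrt\rho+J^2\beta\lesssim J^2\beta.\tag{4.9}$$

**Step 6: return to $v$.** Convolving (4.3) with $\check U$ shows that on $(0,\infty)$
$$V=R+\Psi,\qquad R=\check U*r,\qquad\Psi(x)=\int\Phi(t-x)\,\mu(dt).$$
By (4.5), $\|R\|_h\lesssim\rho$. The variation of $\Psi$ on $(0,\infty)$ is at most $\int\int_0^t|\Phi'(y)|\,dy\,\mu(dt)=\|\Phi'\|_h$.

Let $\kappa=\max\{\sqrt\rho,H(a)\}\asymp\sqrt\rho$. We may assume $\kappa<1/4$. For $z\in(\kappa,2\kappa)$ let $y_k=H^{-1}(z+k\kappa)$, $0\le k\le k^*$, where $k^*$ is the last index with $z+k\kappa\le1-\kappa$. By averaging, $z$ can be chosen so that $\sum_k|R(y_k)|\le\|R\|_h/\kappa\lesssim\sqrt\rho$. Then (4.9) gives
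$$\sum_{k=1}^{k^*}\Big|\int_{y_{k-1}}^{y_k}v\Big|\lesssim J^2\beta.$$
On $I=[y_{k-1},y_k]$, (4.2) implies $|v(x)-v(y_k)|\le h(x)\log\{h(y_{k-1})/h(y_k)\}$. Therefore
$$\int_I|v|\le\Big|\int_Iv\Big|+2\int_I|v-v(y_k)|\le\Big|\int_Iv\Big|+2\kappa\log\frac{h(y_{k-1})}{h(y_k)}.$$
The logarithms telescope to $O(J)$, because $h(y_0)\le1/y_0\le1/a$ and $h(y_{k^*})\ge\kappa/(2b)$. Since $|v|\le h$, the complement of $[y_0,y_{k^*}]$ contributes at most $4\kappa$. Hence $\epsilon\lesssim J^2\beta$, as required. $\square$

### 4.3 Proof of Theorem 3

We treat both settings together and take $n$ large. Constants may depend on $m,M,\lambda,\nu$. Write $f_0=g_0^\sharp$ with $g_0\in\mathcal D$.

First condition $g_0$ on $[0,b_n)$, where $b_n=\sup\{x\le n:g_0(x)\ge n^{-3}\}$, and replace it on $[0,n^{-2})$ by its mean value there. This changes $f_0$ by $O(n^{-2})$ and the law of the data by $O(n^{-1})$ in norm. We may therefore assume that $g_0$ has this form. After enlarging $M$, we have $g_0\le M$ and $\int x^2g_0\le M$. These bounds give $\frac12\le G_0(\sqrt{2M})\le Mt+\sqrt{2M}\,g_0(t)$ for all $t>0$. Hence there is $t_0>0$, depending only on $M$, with $g_0(t_0)\ge t_0$.

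**Lemma 1 (tests).** *There are $c,C>0$ such that for every $t\ge Cn^{-2/5}$ there is a test based on $Y_1,\dots,Y_n$ whose error probability is at most $e^{-cnt^2}$, both at $f_0$ and at every $g^\sharp$ in the model with $\|A_g-A_{g_0}\|\ge Ct$.*

*Proof.* Let $\tau=n^{-1/5}$, let $k$ be the uniform density on $[0,\tau]$, and put $T=k*\check k$. We first show that for all $g\in\mathcal D$,
$$\|A_g-A_{g_0}\|\lesssim\|T*(A_g-A_{g_0})\|+\tau^2.\tag{4.10}$$
The function $e_x=g-g(\cdot-x)$ has norm $2G(x)$, and $e_x*\check e_x=-\nabla_xA_g$. Since $T$ is symmetric, $\|A_g-T*A_g\|\le2G(\tau)^2$. Likewise $\|A_{g_0}-T*A_{g_0}\|\le2M^2\tau^2$.

Concavity of $G$ gives $k*k*e_\tau(x)\ge x^2G(\tau)/(2\tau^3)$ on $[0,\tau]$. As $\tau T\le1$,
$$\frac{G(\tau)^2}{20}\le\tau\|k*k*e_\tau\|_2^2=-\tau(T*T*\nabla_\tau A_g)(0)\le\|T*\nabla_\tau A_g\|\le4\|T*(A_g-A_{g_0})\|+4M^2\tau^2.$$
This proves (4.10).

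Put $D_i=X_{i1}-X_{i2}$. Let $W_i=1$ in setting (A), and $W_i=\exp\{\lambda(2X_{i3}-X_{i1}-X_{i2})\}$ in setting (B). These are functions of $Y_i$, and $W_i\le e^{4\lambda}$ throughout the model. The weight removes the tilt: under $g^\sharp$,
$$E\{W_i\phi(D_i)\}=c_g\int\phi A_g,\qquad c_g=EW_i\ge1,$$
where the last inequality is Jensen's. We reject when $S>t$, where
$$S=\Big\|\frac1n\sum_iW_iT(\cdot-D_i)-c_{g_0}T*A_{g_0}\Big\|.$$

Under $f_0$, the second moment bound and the Cauchy–Schwarz inequality give
$$ES\lesssim(n\tau)^{-1/2}\int\sqrt{T*A_{g_0}}\lesssim n^{-2/5}.$$
McDiarmid's inequality then bounds the first error.

Under $g^\sharp$, put $\xi=T*(c_gA_g-c_{g_0}A_{g_0})$. Integrating against $\operatorname{sign}\xi$ bounds $S$ below by an average of bounded i.i.d. variables with mean $\|\xi\|$. Since $|c_g-c_{g_0}|\le\|\xi\|$, we have $\|T*(A_g-A_{g_0})\|\le2\|\xi\|$. By (4.10), $\|\xi\|\ge2t$ when $C$ is large. Hoeffding's inequality bounds the second error. $\square$

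The next lemma and the lower bound both use the following identity. Let $g,\tilde g\in\mathcal D$ be bounded with bounded support, and put
$$\Delta(x)=\int_0^x(\tilde g-g),\qquad w_j(u)=\prod_{i<j}\tilde g(y_i+u)\prod_{i>j}g(y_i+u).$$
Changing one factor at a time and integrating by parts gives
$$p_{\tilde g}(y)-p_g(y)=\sum_{j=1}^m\Big\{-\Delta(y_j)w_j(0)+\int_{(0,\infty)}\Delta(y_j+u)\,(-dw_j(u))\Big\}.\tag{4.11}$$
We write $\bar y=\max_jy_j$.

**Lemma 2 (evidence lower bound).** *With probability at least $1-1/n$,*
$$\int\prod_{i=1}^n\frac{p_f}{p_{f_0}}(Y_i)\,\Pi(df)\ge\exp(-Cn^{1/5}\log^2n).$$

*Proof.* **Approximation.** Let $K=\lceil n^{1/5}\rceil$. Partition $[0,b_n)$ into the intervals on which both $\lfloor K\log(1+x)\rfloor$ and $\lfloor-K\log g_0(x)\rfloor$ are constant. There are $O(K\log n)$ of them, and their right endpoints lie in $[n^{-2},b_n]$. Let $g_*\in\mathcal D$ be obtained by averaging $g_0$ over each interval, and put $f_*=g_*^\sharp$.

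We have $g_*\asymp g_0$, hence $p_{f_*}\asymp p_{f_0}\asymp p_{g_0}$. The primitive $\Delta$ of $g_*-g_0$ vanishes at the cut points, so $|\Delta(x)|\lesssim K^{-2}(1+x)g_0(x)$. By monotonicity,
$$|\Delta(y_j+u)|\lesssim K^{-2}\Big\{(1+y_j)g_0(y_j)+\int_0^ug_0(y_j+x)\,dx\Big\}.$$
In setting (A), (4.11) and Fubini's theorem now give
$$|p_{f_*}(y)-p_{f_0}(y)|\lesssim K^{-2}\{(1+\bar y)\,q_{g_0}(0,y)+p_{g_0}(y)\}.\tag{4.12}$$

In setting (B) we have
$$p_{g^\sharp}(y)=N_g^{-m}e^{\lambda\sum_jy_j}\int_0^\infty e^{m\lambda u}q_g(u,y)\,du,\qquad|N_{g_*}-N_{g_0}|=\Big|\int\lambda e^{\lambda x}\Delta(x)\,dx\Big|\lesssim K^{-2}.$$
Repeat the integration by parts with $e^{m\lambda u}w_j(u)$ in place of $w_j(u)$. This function has variation $\lesssim w_j(0)$, because it vanishes for $u\ge1$. Also $|\Delta(y_j+u)|\lesssim K^{-2}g_0(y_j)$. So (4.12) holds in this setting too.

**Chi-square bound.** Put $\zeta(y)=q_{g_0}(0,y)/p_{g_0}(y)$ and $\chi=\int(p_{f_0}-p_{f_*})^2/p_{f_*}$. Combining (4.12) with $|p_{f_*}-p_{f_0}|\lesssim p_{g_0}$,
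$$\chi\lesssim K^{-4}\Big\{1+\int q_{g_0}(0,y)(1+\bar y)^2\min(\zeta(y),K^2)\,dy\Big\}.$$
By symmetry it suffices to integrate over the face $y_1=0$. Let $C_0=2M/t_0$, $z\ge C_0/t_0$ and $t=C_0/z\le t_0$. Since $p_{g_0}(y)\ge t\,q_{g_0}(t,y)$, the inequality $\zeta(y)>z$ implies
$$\prod_{j\ge2}\frac{g_0(y_j+t)}{g_0(y_j)}<\frac{g_0(0)}{C_0\,g_0(t)}\le\frac12,\qquad\text{hence}\qquad\sum_{j\ge2}\Big(1-\frac{g_0(y_j+t)}{g_0(y_j)}\Big)>\frac12.$$
Using $1+\bar y\le\prod_j(1+y_j)$ and the second moment bound,
$$\int q_{g_0}(0,y)(1+\bar y)^2\mathbf 1(\zeta>z)\,dy\lesssim\int_0^\infty(1+x)^2\{g_0(x)-g_0(x+t)\}\,dx\lesssim\frac1z.$$
For smaller $z$ the left side is $O(1)$. Integrating over $z\le K^2$ gives $\chi\lesssim K^{-4}\log K$. Since $E_0(p_{f_0}/p_{f_*})(Y_1)=1+\chi$, Markov's inequality shows that with probability at least $1-1/n$,
$$\prod_i\frac{p_{f_*}}{p_{f_0}}(Y_i)\ge\frac{e^{-n\chi}}n\ge\exp(-Cn^{1/5}\log n).\tag{4.13}$$

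**Prior mass.** The density $g_*$ is a mixture of $O(K\log n)$ uniform densities with scales in $[n^{-2},b_n]$. Divide $(0,\infty)$ into the cells $((1+1/n)^l,(1+1/n)^{l+1}]$, $l\in\mathbb Z$. Assign the weight of each scale to the cell following the one that contains it. Let $E_1,\dots,E_N$ be the cells used and $\omega_1,\dots,\omega_N$ their total weights. Consider the event
$$Q(E_l)-(1-1/n)\,\omega_l\in\Big[\frac1{4nN},\frac1{2nN}\Big],\qquad l=1,\dots,N.$$
On this event $g_Q\ge(1-3/n)g_*$, so $\|g_Q-g_*\|\le6/n$ and $g_Q^\sharp\ge(1-C/n)f_*$. Hence $\prod_ip_{g_Q^\sharp}(Y_i)\gtrsim\prod_ip_{f_*}(Y_i)$.

Let $E_0$ be the complement of the cells used. The vector $(Q(E_l))_{0\le l\le N}$ is Dirichlet, with parameters $\nu(E_l)\in[n^{-C},\|\nu\|]$. On the event all its coordinates are at least $1/(4nN)$, so its density there is at least
$$\Gamma(\|\nu\|)\,(4nN)^{-\|\nu\|}\prod_{l=0}^N\frac{\nu(E_l)}{\Gamma(1+\nu(E_l))}.$$
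The event is a box of volume $(4nN)^{-N}$, so its prior probability is at least $e^{-CN\log n}$. Since $N\lesssim n^{1/5}\log n$, the lemma follows from (4.13). $\square$

*End of the proof of Theorem 3.* Apply Lemma 1 with $t=C_1n^{-2/5}\log n$, and put $\rho=Ct$. Restrict to the event where the test accepts and the bound of Lemma 2 holds. There, Fubini's theorem bounds the expected numerator of the posterior probability of the alternative by $e^{-cnt^2}$. For $C_1$ large this gives
$$E_0\Pi(\|A_g-A_{g_0}\|\ge\rho\mid Y_1,\dots,Y_n)\le\frac1n+e^{-cnt^2}+e^{Cn^{1/5}\log^2n-cnt^2}\lesssim\frac1n.$$
On the complement, apply Theorem 2 to the pair $(g,g_0)$ with $a=\rho/M$ and $b=\sqrt{M/\rho}$. It gives
$$\|g^\sharp-f_0\|\lesssim\|g-g_0\|\lesssim\sqrt\rho\,\log^4n\lesssim n^{-1/5}(\log n)^{9/2}.$$
Since $\|f-f_0\|\le2$ always, the first assertion follows. The second follows from Proposition 1. $\square$

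### 4.4 Proof of Theorem 4

**Reduction.** Draw the $\theta_i$ independently and uniformly from $[-R,R]$. Since $0\le u_i\le1$, the law of $(\underline X_i,Y_i)_{i\le n}$ is within $n/(2R)$ in total variation of the law of $(\theta_i,Y_i)_{i\le n}$. In the latter experiment the $\theta_i$ are only an independent randomisation. The losses are bounded and $R$ is arbitrary, so it suffices to consider randomised procedures based on $Y_1,\dots,Y_n$.

**Hypotheses.** Fix a nonzero $C^1$ function $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $|\phi'|\le1/4$. For $\omega\in\{0,1\}^K$ put
$$f_\omega(x)=2(1-x)+\frac1K\sum_{k=0}^{K-1}\omega_k\,\phi(4Kx-K-k),\qquad0\le x\le1.$$
The slope of $f_\omega$ lies in $[-3,-1]$, so $f_\omega\in\mathcal F_0$ and $1-x\le f_\omega\le3(1-x)$. For $\bar y<1$ write $\Theta(y)=\prod_j(1-y_j)$. Integrating over $u\le(1-\bar y)/2$ shows that $p_{f_\omega}(y)\gtrsim(1-\bar y)\Theta(y)$.

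Suppose $\omega$ and $\omega'$ differ in one coordinate, and apply (4.11). Here $|\Delta|\lesssim K^{-2}\mathbf 1_B$, where $B\subset[1/4,1/2]$ has length $1/(4K)$. The $j$-th term vanishes unless $y_j\le1/2$. In that case $w_j(0)\lesssim\Theta(y)$, and $w_j$ is Lipschitz with $|w_j'|\lesssim\Theta(y)/(1-\bar y)$. The integrand is supported on a set of length at most $\min(1/K,1-\bar y)$. Hence
$$|p_{f_\omega}-p_{f_{\omega'}}|(y)\lesssim K^{-2}\,\Theta(y)\Big\{\sum_j\mathbf 1_B(y_j)+\min\Big(1,\frac1{K(1-\bar y)}\Big)\Big\}.$$
The square of the bracket has integral $O(1/K)$ over $\{\bar y<1\}$, and $\Theta(y)\le1-\bar y$. So the chi-square distance between $p_{f_\omega}$ and $p_{f_{\omega'}}$ is $O(K^{-5})$.

**The density.** Take $K=\lceil Cn^{1/5}\rceil$ with $C$ large. Then the laws of $(Y_1,\dots,Y_n)$ under neighbouring hypotheses are within $1/2$ in total variation. The distance $\|f_\omega-f_{\omega'}\|$ is a constant multiple of $K^{-2}$ times the Hamming distance. Assouad's lemma [22] gives $\max_\omega E\|\hat f-f_\omega\|\gtrsim1/K$, which is the first claim.

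**The posterior.** Given $\hat\pi$, let $\hat\pi_y$ be its value when $Y_1$ is replaced by $y$. Let $f_{\mathbf 0}$ be the hypothesis with $\omega=\mathbf 0$. Let $\hat f$ be the density of $u+y_1$ when $(u,y)$ has density $\hat\pi_y(u)p_{f_{\mathbf 0}}(y)$. Under $q_{f_\omega}$ the same variable has density $f_\omega$, so
$$E\|\hat f-f_\omega\|\le\|p_{f_{\mathbf 0}}-p_{f_\omega}\|+2E\|\hat\pi-\pi_{f_\omega}(\cdot\mid Y_1)\|_{TV}.$$
By (4.11), the first term on the right is $O(K^{-2})$ uniformly in $\omega$. The left side is $\gtrsim1/K$ for some $\omega$, which proves the second claim. $\square$

## 5 Conclusion and Future Work

When many auctions share a bid density up to location, the posterior of each endpoint converges to the one that would be used if the density were known. Two bids per auction suffice under monotonicity, and three suffice in the non-monotone models considered here. In the classes of Section 3 the best possible error is $n^{-1/5}$ up to logarithms, and a Dirichlet mixture attains it.

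Our theorems keep $m$ fixed and use flat priors on the endpoints. A bound uniform in $m$ would connect them with the exponential limit of [13, 23]. We have not optimised the logarithmic factors, and we do not know whether the one in Theorem 2 can be removed. Smoother densities should allow faster rates, and the Gamma mixture of [23] is a natural candidate for attaining them adaptively.
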